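# Limits of the Oracle Property in High-Dimensional Heteroscedastic Models with a Known Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider sparse linear regression with $k$ active coefficients and a well-conditioned active design with vanishing leverages. The error variances are known functions of the regression parameter, bounded away from zero and infinity and of smoothness $s\in[1,2]$. For $s=2$, Wagener and Dette (2013) proved the oracle property of the weighted adaptive Lasso if $k^5/n\to0$. We show that, for sub-Gaussian errors, $s\ne3/2$ and standard conditions on the penalty and the preliminary estimators, this property is guaranteed exactly in the range $k=o(n^{\min(s/3,1/2)})$.

We then study arbitrary estimators under normal errors. If $k$ is at least of order $n^{s/2}$, we give a necessary and sufficient condition on the design for the oracle variance to be attainable for all variance functions. If it fails, there is a variance function for which unweighted least squares is nearly minimax for some contrast, although the oracle is better by any prescribed factor. For $s<2$ the threshold is $n^{s/2}$ in one-way layouts and $n/\log n$ for Gaussian designs. For $s=2$ the same breakdown occurs for suitable designs whenever $k=o(n)$ and $k=n^{1-o(1)}$.

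**Keywords:** heteroscedasticity, adaptive Lasso, estimated weights, oracle property, minimax lower bound.

**Mathematics Subject Classification:** primary 62J05; secondary 62C20, 62J07.

## 1. INTRODUCTION

If the error variances in a linear model are known functions of the regression parameter, it is natural to insert a preliminary estimate into these functions and apply weighted least squares. In fixed dimension this is asymptotically equivalent to using the true weights (Jobson and Fuller (1980), Carroll and Ruppert (1982)). In sparse models one also wants to identify the zero coefficients. The two requirements together form the oracle property of Fan and Li (2001). For homoscedastic errors it was established for the adaptive Lasso by Zou (2006) and Huang et al. (2008).

Wagener and Dette (2012, 2013) introduced a weighted adaptive Lasso for heteroscedastic errors. In the second paper the number $k$ of active coefficients grows with the sample size $n$, the variance function has bounded first and second partial derivatives, and the oracle property is proved for $k^5/n\to0$. Sharpnack and Kolar (2014) obtained oracle results for log-linear variances with a separate parameter, at sparsities polynomially smaller than $\sqrt n$. Cattaneo et al. (2019) showed that two-step estimators with a least squares first step on $k$ covariates have a bias of order $k/\sqrt n$ on the root-$n$ scale. In their setting each observation depends on the first step through its own fitted value.

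Lower bounds for all estimators are available when the $n$ variances are unrelated unknown numbers (Liang and Yuan (2020), Compton and Schramm (2026)). They do not apply when all variances are known smooth functions of $k=o(n)$ estimable parameters. We are not aware of lower bounds for this case.

The present article determines how far the result of Wagener and Dette (2013) can be extended. For their estimator and sub-Gaussian errors the correct condition is $k^2/n\to0$. The same holds for every smoothness $s>3/2$, whereas for $s<3/2$ the correct condition is $k^3/n^s\to0$.

For arbitrary estimators the limit has a different origin. Once $k$ is of order $n^{s/2}$ or larger, a smooth variance function can store the variances of about $k\log(e+kn^{-s/2})$ observations in digits of the parameter which the data do not reveal. In this range the oracle variance is attainable for all variance functions precisely when every set of that many observations carries a vanishing share of the information. A separate construction gives a lower bound for $s=2$, the smoothness assumed by Wagener and Dette (2013).

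Section 2 introduces the notation. The weighted adaptive Lasso is treated in Section 3 and arbitrary estimators in Section 4. All proofs are given in the Appendix, where we also credit the techniques used.

## 2. PRELIMINARIES

We consider the model
$$Y_i=x_i^T\beta_0+\sigma(x_i,\beta_0)\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
with nonrandom $x_i\in\mathbb R^p$ and a known function $\sigma$. The $\varepsilon_i$ are i.i.d. with a fixed law, mean 0 and variance 1. All other quantities may depend on $n$. Let $\beta_0=(\theta_0,0)$, where $\theta_0\in\mathbb R^k$, $k\to\infty$ and $b_n=\min_j|\theta_{0,j}|>0$.

Let $Z$ be the $n\times k$ matrix of active covariates, with rows $z_i^T$. Put
$$\sigma_i(\theta)=\sigma(x_i,(\theta,0)),\qquad w_i=\sigma_i^{-2},\qquad W=\operatorname{diag}(w_1,\dots,w_n),\qquad \Sigma_0=W(\theta_0)^{-1/2}.$$
Any family $\sigma_1,\dots,\sigma_n$ arises in this way, because one inactive covariate suffices to make the $x_i$ distinct. Define
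$$C_n=\frac1nZ^TZ,\qquad C_I=\frac1n\sum_{i\in I}z_iz_i^T,\qquad D(\theta)=\frac1nZ^TW(\theta)Z,\qquad \ell_n=\frac1n\max_i\|z_i\|_2^2 .$$
For matrices $\|\cdot\|$ is the operator norm. The unit vectors are denoted by $\mathbf e_j$, and $c$ is a positive constant which may change from line to line. A *one-way layout* has $k$ groups of sizes $n_1,\dots,n_k$ and $z_i=\sqrt{n/n_j}\,\mathbf e_j$ in group $j$. It satisfies $C_n=I_k$ and $\ell_n=1/\min_jn_j$.

Given preliminary estimators $\tilde\beta$ and $\bar\beta$, the weighted adaptive Lasso is
$$\hat\beta_{\rm wlse}=\operatorname{argmin}_\beta\Big[\sum_{i=1}^n\frac{(Y_i-x_i^T\beta)^2}{\sigma(x_i,\bar\beta)^2}+\lambda_n\sum_{j=1}^p\frac{|\beta_j|}{|\tilde\beta_j|}\Big].$$
The unweighted version $\hat\beta_{\rm lse}$ is obtained by replacing $\sigma$ by 1. We write $\hat\theta_{\rm ols}$ for the least squares estimator based on $Z$, and
$$\hat\theta(\theta)=(Z^TW(\theta)Z)^{-1}Z^TW(\theta)Y .$$
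An estimator has the *oracle property* if it is sign consistent and its first $k$ coordinates $\hat\theta$ satisfy, for all unit vectors $\alpha_n$,
$$\sqrt{n/V_n(\theta_0)}\;\alpha_n^T(\hat\theta-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad V_n(\theta)=\alpha_n^TD(\theta)^{-1}\alpha_n .\tag{2.2}$$

## 3. WEIGHTED ADAPTIVE LASSO

We use the following conditions, in which no constant depends on $n$.

(i) The eigenvalues of $C_n$ lie in $[c_1,c_2]\subset(0,\infty)$, and $\ell_n\to0$.

(ii) $0<\underline\sigma\le\sigma_i(\theta)\le\overline\sigma<\infty$ for all $i$ and $\theta$.

(iii) The $\sigma_i$ are continuously differentiable and, for a given $s\in[1,2]$ and all $i,j,\theta,\theta'$,
$$|\partial_j\sigma_i(\theta)|\le B,\qquad|\partial_j\sigma_i(\theta)-\partial_j\sigma_i(\theta')|\le B\|\theta-\theta'\|_1^{s-1}.$$

(iv) $P(|\varepsilon_1|>x)\le K_1\exp(-K_2x^d)$ for some $d\in[1,2]$ and $K_1,K_2>0$.

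(v) The inactive columns $x(j)$, $j>k$, satisfy $\|x(j)\|_2^2\le n$. Moreover $\max_{j\le k}|\tilde\beta_j|^{-1}=O_P(1/b_n)$, $\max_{j>k}|\tilde\beta_j|=O_P(1/r_n)$, and
$$\frac{(1+\lambda_n)\sqrt k}{\sqrt n\,b_n}\to0,\qquad\frac{\sqrt n\,\{k+(\log p)^{1/d}\}}{\lambda_nr_n}\to0 .$$

(vi) With probability tending to one $\bar\beta=(\bar\theta,0)$, and $\|\bar\theta-\theta_0\|_2=O_P(\sqrt{k/n})$.

Condition (i) implies $k=o(n)$. Under (i) and (ii) the infeasible estimator $\hat\theta(\theta_0)$ satisfies (2.2) by Lindeberg's theorem. For $s=1$ condition (iii) asks for bounded first partial derivatives, and for $s=2$ it holds if the second ones are bounded as well. Given (ii), it may equivalently be imposed on $w_i$ or $\sigma_i^2$.

For Theorem 3.1 it suffices that (ii) and (iii) hold on a Euclidean ball of fixed radius around $\theta_0$. Indeed, one may multiply $\sigma_i-\sigma_i(\theta_0)$ by a smooth cut-off function of $\|\theta-\theta_0\|_2^2$.

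**Theorem 3.1.** *Assume* (i)–(vi) *and*
$$\Delta_n=\frac k{\sqrt n}+\Big(\frac k{\sqrt n}\Big)^s\sum_{l=0}^{\lfloor\log_2k\rfloor}2^{l(1+1/d-s)}\to0 .$$
*Then $\hat\beta_{\rm wlse}$ has the oracle property.*

**Remark 3.1.** For $s=2$ the condition reads $k^2/n\to0$ if $d>1$, and $k^2\log k/n\to0$ if $d=1$. Suppose that $b_n$ is bounded away from zero and infinity. Then this condition and (i)–(vi) follow from the assumptions of Theorem 3.2 in Wagener and Dette (2013), in its version with the tail condition, without using $k^5/n\to0$. That assumption can therefore be deleted. For general $b_n$, our condition on $\lambda_n$ contains $b_n$ where their condition (x) has $\sqrt{b_n}$.

**Theorem 3.2.** *Let the errors be normal. In each of the following cases there are designs and variance functions satisfying* (i)–(iii), *and parameters with $b_n$ bounded away from zero and infinity, such that $\hat\beta_{\rm wlse}$ fails to have the oracle property for every choice of $\tilde\beta$ and $\lambda_n$ satisfying* (v).

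(a) *$\liminf k^2/n>0$, $k\log n/n\to0$ and $\bar\beta=\hat\beta_{\rm lse}$. Here the active covariates are bounded and $\sigma(x,\beta)=g(x^T\beta)$ for a fixed smooth periodic function $g$.*

(b) *$\liminf k^3/n^s>0$, $k=o(n)$ and $\bar\beta=(\bar\theta,0)$, where $\bar\theta$ is a suitable estimator with $\|\bar\theta-\hat\theta_{\rm ols}\|_\infty\le n^{-1/2}$.*

**Remark 3.2.** Condition (vi) holds in both examples. Let $d=2$, $s\neq3/2$ and $k=o(n)$. Applying Theorem 3.2 along subsequences, we see that (i)–(vi) guarantee the oracle property if and only if
$$k=o\big(n^{\min(s/3,\,1/2)}\big).$$
For $s=3/2$ the sufficient condition is $k=o(\sqrt n/(\log n)^{2/3})$, and a logarithmic gap remains. The bias in (a) is of the type found by Cattaneo et al. (2019). In (b) the preliminary estimator merely rounds each coordinate of $\hat\theta_{\rm ols}$ up or down to a multiple of $n^{-1/2}$.

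## 4. ARBITRARY ESTIMATORS

We now reveal the active set and consider the model
$$Y_i=z_i^T\theta+\sigma_i(\theta)\varepsilon_i,\qquad\theta\in\mathbb R^k.\tag{4.1}$$
A possibly randomized estimator is called an *oracle estimator* if it satisfies (2.2) for all sequences $\theta_0$ and $\alpha_n$. Lower bounds in (4.1) remain valid in (2.1). Existence results carry over under (iv) and (v), because $\hat\beta_{\rm lse}$ then finds the active set with probability tending to one (see Section 5.1).

Let $0<\eta<1$. We say that the model *hides its weights at level $\eta$* if there are unit vectors $\alpha_n$ and sets $\Theta_n$ of diameter $o(1)$ with the following two properties. First, with $V_n^0=\alpha_n^TC_n^{-1}\alpha_n$,
$$n\operatorname{Var}_\theta(\alpha_n^T\hat\theta_{\rm ols})\le V_n^0,\qquad V_n(\theta)\le\eta V_n^0\qquad(\theta\in\Theta_n,\ n\text{ large}).\tag{4.2}$$
Second, for all estimators $T_n$ and all continuous nondecreasing $\mathcal L\ge0$,
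$$\liminf_{n\to\infty}\sup_{\theta\in\Theta_n}\mathrm E_\theta\,\mathcal L\Big(\sqrt{n/V_n^0}\,|T_n-\alpha_n^T\theta|\Big)\ge\mathrm E\,\mathcal L\big((1-\eta)|\mathcal N(0,1)|\big).\tag{4.3}$$
Thus the true weights would reduce the variance to $\eta V_n^0$, but unweighted least squares is nearly minimax. For $\eta\le1/4$ no oracle estimator can exist. Translating the variance function moves $\Theta_n$ to any desired location, so the phenomenon is unrelated to small coefficients.

The relevant characteristic of the design is
$$\Lambda_n=\max_{|I|\le m_n}\|C_I\|,\qquad m_n=\big\lceil k\log(e+kn^{-s/2})\big\rceil .$$

**Theorem 4.1.** *Let the errors be normal and $1\le s<2$. Consider any designs satisfying* (i), *$\liminf kn^{-s/2}>0$ and $\liminf\Lambda_n>0$. For every $\eta\in(0,1)$ there are variance functions satisfying* (ii) *and* (iii) *for which the model hides its weights at level $\eta$.*

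**Theorem 4.2.** *Assume* (i)–(iii). *An oracle estimator exists in each of the following cases:*

(a) *$\Lambda_n\to0$;*

(b) *$k^2/n\to0$;*

(c) *the design is a one-way layout and $k=o(n^{s/2})$.*

No tail condition is needed in Theorem 4.2. Call a sequence of designs *$s$-regular* if, under normal errors, an oracle estimator exists for all variance functions satisfying (ii) and (iii).

**Corollary 4.1.** *Let the designs satisfy* (i).

(a) *If $\liminf kn^{-s/2}>0$, they are $s$-regular if and only if $\Lambda_n\to0$.*

(b) *For $s=1$, they are $s$-regular if and only if $\min(k^2/n,\Lambda_n)\to0$.*

(c) *One-way layouts are $s$-regular if and only if $k=o(n^{s/2})$.*

(d) *Let $Z$ have independent standard normal entries and $k=o(n)$. Almost surely the designs are 2-regular, and for $s<2$ they are $s$-regular if and only if $k\log n/n\to0$.*

Parts (c) and (d) might suggest that all designs satisfying (i) are 2-regular. This is false.

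**Theorem 4.3.** *Let the errors be normal, $k=o(n)$ and $\log k/\log n\to1$. For every $\eta\in(0,1)$ there are designs with $C_n=I_k$ and $\ell_n\to0$, and variance functions satisfying* (ii) *with uniformly bounded first and second partial derivatives, for which the model hides its weights at level $\eta$.*

**Remark 4.1.** Under the assumptions of Wagener and Dette (2013) on the design and the variance function, no method can therefore reach, for example, $k=n/(\log n)^a$ for any $a>0$. The leverages in Theorem 4.3 tend to zero slowly. The variance functions in Theorems 4.1 and 4.3 are worst-case constructions and are not functions of the mean alone. Their constants in (ii) and (iii) depend on $\eta$ but not on $n$. The estimator in Theorem 4.2(a) is not computationally practical. For $s>1$ and $\sqrt n\lesssim k=o(n^{s/2})$ we have not characterized all $s$-regular designs.

## 5. APPENDIX: PROOF OF THE MAIN RESULTS

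### 5.1. Proof of Theorem 3.1

The *random rounding* of $\delta\in\mathbb R^k$ to $h\mathbb Z^k$ is the random vector with independent coordinates and mean $\delta$ whose $j$th coordinate takes only the values $h\lfloor\delta_j/h\rfloor$ and $h\lceil\delta_j/h\rceil$. The next lemma uses this form of Maurey's empirical method (Pisier (1981)) on all scales. On each scale we change measure, in the spirit of Audibert and Bousquet (2007).

**Lemma 5.1.** *Assume* (iv). *Let $F:\mathbb R^k\to\mathbb R^n$ be continuously differentiable with $\|\partial_jF\|_2\le1$ and $\|\partial_jF(u+t\mathbf e_j)-\partial_jF(u)\|_2\le|t|^{s-1}$. Let $h>0$, $\rho=kh$ and $m=\lfloor\log_2k\rfloor$. Then*
$$\Big\|\sup_{\|\delta\|_2\le h\sqrt k}|\langle F(\delta)-F(0),\varepsilon\rangle|\Big\|_{L^2}\le c\Big(\rho+\rho^s\sum_{l=0}^m2^{l(1+1/d-s)}\Big).$$

*Proof.* For integers $l\le m$ let $h_l=2^lh$, and let $U_l$ be the random rounding of $\delta$ to $h_l\mathbb Z^k$. Expectation with respect to roundings is denoted by $\mathrm E_U$. For $l<m$ and $u\in h_l\mathbb Z^k$ put $G_l(u)=F(u)-\mathrm E_UF(u')$, where $u'$ is the random rounding of $u$ to $h_{l+1}\mathbb Z^k$. Put $G_m(u)=F(u)-F(0)$. Rounding $U_l$ to $h_{l+1}\mathbb Z^k$ gives the law of $U_{l+1}$. Hence
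$$F(\delta)-F(0)=\sum_{l\le m}\mathrm E_UG_l(U_l).\tag{5.1}$$

The vector $u'$ arises by adding independent symmetric steps $\pm h_l$ to some of the nonzero coordinates of $u$. Each step changes the expectation of $F$ by at most $h_l^s$ in norm. So $\|G_l(u)\|_2\le h_l^s\|u\|_0$ for $l<m$, where $\|u\|_0$ counts the nonzero coordinates. Also $\|G_m(u)\|_2\le\|u\|_1$.

For $l\ge0$, $\|U_l\|_0$ is a sum of independent indicators with total mean at most $k2^{-l}$. The variable $\|U_m\|_1$ has mean at most $\rho$ and variance at most $h_m\rho\le\rho^2$. Therefore $g_l=(\mathrm E_U\|G_l(U_l)\|_2^2)^{1/2}$ satisfies
$$g_l\le kh_l^s\ \ (l<0),\qquad g_l\le\sqrt2\,k2^{-l}h_l^s\ \ (0\le l<m),\qquad g_m\le\sqrt2\,\rho.\tag{5.2}$$

Next we construct product probability measures $\pi_l$ on $h_l\mathbb Z^k$, not depending on $\delta$, such that $\chi_l=\sum_uP(U_l=u)^2/\pi_l(u)$ satisfies
$$\log\chi_l\le9k2^{-l}\ \ (l\ge0),\qquad\log\chi_l\le ck|l|\ \ (l<0).\tag{5.3}$$
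Write $q=2^{-l}$ and $a_j=|\delta_j|/h_l$, so that $\sum a_j^2\le kq^2$ and $\sum a_j\le kq$.

For $l\ge0$ give mass $1-q/2$ to 0 and mass $q2^{-|r|-2}$ to $rh_l$, $r\ne0$. The $j$th factor of $\chi_l$ is at most $1+q+8a_j^2/q$ if $a_j\le1$, and at most $2^{a_j+3}/q$ if $a_j>1$. In both cases its logarithm is at most $q+8a_j^2/q$. For $l<0$ take masses proportional to $e^{-|r|/q}$. The logarithm of the $j$th factor is then at most $(a_j+1)/q+\log(3q)$. Summation gives (5.3).

There is a constant $c_0$ such that $\mathrm E\exp(|\langle v,\varepsilon\rangle/c_0|^d)\le2$ for all unit vectors $v$. This standard fact follows from $\log\mathrm Ee^{t\varepsilon_1}\le c(t^2+|t|^{d/(d-1)})$ if $d>1$, and from Bernstein's inequality if $d=1$. Define, with $0/0=0$,
$$\xi_l(u)=\frac{|\langle G_l(u),\varepsilon\rangle|}{c_0\|G_l(u)\|_2},\qquad A_l=\sum_u\pi_l(u)\exp(\xi_l(u)^d).$$
Then $A_l\ge1$ does not depend on $\delta$, and $\mathrm EA_l\le2$. The Cauchy–Schwarz inequality gives $\mathrm E_U\exp(\xi_l(U_l)^d/2)\le(\chi_lA_l)^{1/2}$. By Markov's inequality and integration of the tail,
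$$(\mathrm E_U\xi_l(U_l)^2)^{1/2}\le c(1+\log\chi_l+\log A_l)^{1/d}.$$
A second application of the Cauchy–Schwarz inequality yields
$$|\langle\mathrm E_UG_l(U_l),\varepsilon\rangle|\le c\,g_l(1+\log\chi_l)^{1/d}(1+\log A_l).$$
Insert (5.2) and (5.3), and note that $\|1+\log A_l\|_{L^2}\le c$. In (5.1) the level $m$ contributes at most $c\rho$, and a level $0\le l<m$ at most $c\rho^s(k2^{-l})^{1+1/d-s}$. The negative levels together contribute at most $c\rho^sk^{1+1/d-s}$. $\square$

Consider the map $\Phi(W)=\sqrt n\,WZ(Z^TWZ)^{-1}\alpha_n$ on the convex set of diagonal matrices with entries in $[\overline\sigma^{-2},\underline\sigma^{-2}]$. Its first two derivatives are bounded with respect to the operator norm, since $Z/\sqrt n$, $W$ and $(Z^TWZ/n)^{-1}$ are bounded. By the chain rule and (iii), a constant multiple of $F(\delta)=\Sigma_0\Phi(W(\theta_0+\delta))$ satisfies the assumptions of Lemma 5.1. Moreover
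$$\langle F(\delta),\varepsilon\rangle=\sqrt n\,\alpha_n^T(\hat\theta(\theta_0+\delta)-\theta_0).$$
Taking $h=M/\sqrt n$ with a large constant $M$ and using (vi), we obtain
$$\sqrt n\,\alpha_n^T(\hat\theta(\bar\theta)-\hat\theta(\theta_0))=O_P(\Delta_n).\tag{5.4}$$
Summing the squared bounds for $\alpha_n=\mathbf e_1,\dots,\mathbf e_k$ also gives $\|\hat\theta(\bar\theta)-\theta_0\|_2=O_P(\sqrt{k/n})$.

It remains to check the Karush–Kuhn–Tucker conditions, as in Wagener and Dette (2013). Let $\hat s_j=\operatorname{sign}(\theta_{0,j})/|\tilde\beta_j|$ for $j\le k$, and
$$\theta^*=\hat\theta(\bar\theta)-\frac{\lambda_n}{2n}D(\bar\theta)^{-1}\hat s.\tag{5.5}$$
By (v) the last term has norm $o_P(n^{-1/2})$, and $\theta^*$ has the signs of $\theta_0$ with probability tending to one.

The matrix $R(W)=W-WZ(Z^TWZ)^{-1}Z^TW$ is bounded and Lipschitz in $W$, and $\|W(\bar\theta)-W(\theta_0)\|=O_P(k/\sqrt n)$. Hence, uniformly in $j>k$,
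$$x(j)^TW(\bar\theta)(Y-Z\theta^*)=x(j)^TR(W(\theta_0))\Sigma_0\varepsilon+O_P(k\sqrt n).$$
By a union bound the first term on the right is $O_P(\sqrt n(\log p)^{1/d})$, uniformly in $j$. So with probability tending to one all these quantities are smaller in absolute value than $\lambda_n/(2|\tilde\beta_j|)$, and $(\theta^*,0)$ is the unique minimizer. The theorem follows from (5.4) and (5.5). $\square$

The same argument with $W=I_n$ does not need $\Delta_n\to0$. It shows that $\hat\beta_{\rm lse}$ is sign consistent and that its active part is within Euclidean distance $o_P(n^{-1/2})$ of $\hat\theta_{\rm ols}$.

### 5.2. Proof of Theorem 3.2

If $\hat\beta_{\rm wlse}$ has the correct signs, its active part is given by (5.5). It therefore suffices to show that $\hat\theta(\bar\theta)$ violates (2.2) for $\alpha_n=\mathbf e_1$.

*Part* (a). We may assume that $n$ is a power of two. Otherwise use the largest power of two $n'\le n$, add zero rows, multiply $Z$ by $\sqrt{n/n'}$ and divide $\theta_0$ by the same factor.

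Choose $k-2$ nonconstant columns of the Sylvester–Hadamard matrix of order $n/2$, and let $y_i^T$ be the resulting rows. The design consists of the rows $(1,1,y_i^T)$ and $(1,-1,y_i^T)$. Let $I_-$ index the rows of the second kind. Take
$$\theta_0=(\pi/4,\pi/4,2\pi,\dots,2\pi)^T,$$
and let $g$ be positive, smooth and $2\pi$-periodic with $g^{-2}(t)=1+t$ near 0 and $g^{-2}(t)=3$ near $\pi/2$. Conditions (i)–(iii) hold, $C_n=I_k$, and
$$D=D(\theta_0)=\begin{pmatrix}2&1\\1&2\end{pmatrix}\oplus2I_{k-2}.$$

Put $u=Z(\bar\theta-\theta_0)$, $u^0=Z(\hat\theta_{\rm ols}-\theta_0)$ and $r=Y-Z\hat\theta(\theta_0)$. Then $\|u-u^0\|_2=o_P(1)$ and $\|u\|_\infty=O_P(\sqrt{k\log n/n})=o_P(1)$. Since $Z^TW(\theta_0)r=0$, with probability tending to one
$$\sqrt n(\hat\theta(\bar\theta)-\hat\theta(\theta_0))=D(\bar\theta)^{-1}S,\qquad S=n^{-1/2}\sum_{i\in I_-}z_iu_ir_i .$$
Define $S^0$ in the same way with $u^0$ in place of $u$. We have
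$$\mathrm E[r(u^0)^T]=(\Sigma_0^2ZZ^T-ZD^{-1}Z^T)/n,$$
and the diagonal entries of this matrix on $I_-$ equal $(k-2)/(2n)$. Thus
$$\mathrm ES^0=\frac{k-2}{4\sqrt n}(1,-1,0,\dots,0)^T.$$
Each coordinate of $\sqrt nS^0$ is a quadratic form in $\varepsilon$ whose matrix has rank at most $k$ and bounded norm. Its variance is therefore $O(k)$. It follows that $\|S^0\|_2=O_P(k/\sqrt n)$ and $S_1^0=(k/\sqrt n)(1/4+o_P(1))$.

Further,
$$|S_1-S_1^0|\le n^{-1/2}\|u-u^0\|_2\|r\|_2=o_P(1),\qquad\|S-S^0\|_2\le\|u-u^0\|_2\|r\|_\infty=o_P(\sqrt{\log n}).$$
Finally $\mathbf e_1^TD^{-1}S=S_1$, because $S_2=-S_1$, and $\|D(\bar\theta)^{-1}-D^{-1}\|=O_P(\sqrt{k\log n/n})$. Altogether
$$\sqrt n\,\mathbf e_1^T(\hat\theta(\bar\theta)-\hat\theta(\theta_0))=\frac k{\sqrt n}\Big(\frac14+o_P(1)\Big),$$
which contradicts (2.2).

*Part* (b). Call a set in $\mathbb R^k$ *$h$-separated* if any two of its points differ by at least $h$ in at least $k/4$ coordinates. Bump functions on a packing are a familiar device in functional estimation (Nemirovski (2000), Koltchinskii and Zhilova (2021)). We need a version adapted to (iii).

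**Lemma 5.2.** *Let $0<h\le1$, let $\mathcal X\subset\mathbb R^k$ be finite and $h$-separated, and let $A\le A_0kh^s$. For any values $y_x\in[0,A]$, $x\in\mathcal X$, there is a smooth $f:\mathbb R^k\to[0,A]$ such that $f(\theta)=y_x$ whenever $\|\theta-x\|_1\le c_3kh$, and*
$$|\partial_jf|\le cA_0h^{s-1},\qquad|\partial_j\partial_lf|\le cA_0h^{s-2}.$$
*Here $c$ and $c_3$ are absolute positive constants. In particular $f$ satisfies* (iii) *with $B=2cA_0$. If $\mathcal X\subset\{0,h\}^k$, then $f$ can be chosen $2h$-periodic in each coordinate.*

*Proof.* Take smooth $\psi,\phi:\mathbb R\to[0,1]$ such that $\psi(0)=1$, $\psi=0$ outside $(-1/2,1/2)$, $\phi=0$ on $(-\infty,0.9]$ and $\phi=1$ on $[0.95,\infty)$. Put
$$T_x(\theta)=\frac1k\sum_j\psi\Big(\frac{\theta_j-x_j}h\Big),\qquad f=\sum_{x\in\mathcal X}y_x\,\phi(T_x).$$
Separation gives $T_x+T_{x'}\le7/4$, so the summands have disjoint supports. The derivative bounds and the local constancy follow from $|\partial_jT_x|\le c/(kh)$ and $|\partial_j\partial_lT_x|\le c/(kh^2)$. Condition (iii) follows from $\min(h^{s-1},h^{s-2}t)\le t^{s-1}$. For the last assertion use the 2-periodic extension of $\psi$. $\square$

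Let $m=\lfloor k/8\rfloor$, $h=n^{-1/2}$ and $A=\min(1,kh^s)$. Use a one-way layout whose first group is $\{1,\dots,m\}$ and whose smallest group size tends to infinity. By the Gilbert–Varshamov bound, $\{0,h\}^k$ contains an $h$-separated set of at least $e^{k/8}$ points. Hence there are $h$-separated points $x(\iota)$, $\iota\in\{0,1\}^m$, with $x(0)=0$.

By Lemma 5.2 there are weights $w_i\in[1,2]$ satisfying (iii) such that $w_i=1+A\iota_i$ on $x(\iota)+2h\mathbb Z^k$ for $i\le m$, and $w_i=1$ for $i>m$. Choose $\theta_0\in2h\mathbb Z^k\cap[1,3]^k$. Then all true variances equal 1.

Let $\iota_i$ indicate whether $Y_i$ exceeds the mean of the first group. Let $\bar\theta$ be a point of $x(\iota)+2h\mathbb Z^k$ nearest to $\hat\theta_{\rm ols}$. With $\bar\varepsilon=m^{-1}\sum_{i\le m}\varepsilon_i$,
$$\sqrt n\,\mathbf e_1^T(\hat\theta(\bar\theta)-\theta_0)=\sqrt m\,\bar\varepsilon+A\sqrt m\,\frac{\sum_{i\le m}(\varepsilon_i-\bar\varepsilon)_+}{\sum_{i\le m}(1+A\iota_i)}.$$
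The first term is standard normal and $V_n(\theta_0)=1$. The fraction exceeds $1/6$ with probability tending to one, and $\liminf A\sqrt m>0$. Thus (2.2) fails. $\square$

### 5.3. Proof of Theorem 4.1

We use the soft covering lemma of Wyner (1975) and Han and Verdú (1993) in the following form, and include its short proof.

**Lemma 5.3.** *Let $P_\omega$ be distributions with densities $\mathsf p_\omega$, let $\Pi$ be a prior with mixture $P_\Pi$, and let $\mathsf p^0$ be any probability density. If $\omega_1,\dots,\omega_N$ are i.i.d. with law $\Pi$ and $N\ge e^{3a}$, $a>0$, then*
$$\mathrm E\,d_{TV}\Big(\frac1N\sum_rP_{\omega_r},P_\Pi\Big)\le P\big(\mathsf p_\omega(Y)>e^a\mathsf p^0(Y)\big)+2e^{-a/2},$$
*where $\omega\sim\Pi$ and $Y\sim P_\omega$.*

*Proof.* Split $\mathsf p_\omega$ according to whether $\mathsf p_\omega\le e^{2a}\mathsf p_\Pi$. The average of the first parts has variance at most $e^{-a}\mathsf p_\Pi(y)^2$ at $y$, so its expected $L^1$ deviation is at most $e^{-a/2}$. The expected $L^1$ deviation of the average of the second parts is at most $2P(\mathsf p_\omega(Y)>e^{2a}\mathsf p_\Pi(Y))$. Now use $P(\mathsf p^0(Y)>e^a\mathsf p_\Pi(Y))\le e^{-a}$. $\square$

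*Step 1: a model with random variances.* Choose $I$ attaining $\Lambda_n$. Let $u$ maximize $u^TC_Iu$ subject to $u^TC_nu=1$. Then $C_Iu=\lambda C_nu$ with $\lambda\ge\Lambda_n/c_2\ge\lambda_0>0$ for large $n$. Put $\alpha=\alpha_n=C_nu/\|C_nu\|_2$, so that $\alpha^Tu=(V_n^0)^{1/2}$.

Let $\mathsf h$ be the binary entropy function. Fix $\varrho$ so large that $q=\varrho^{-7/4}\le1/2$ satisfies
$$\mathsf h(q)\le\frac1{120},\qquad q(\varrho^2-1)\lambda_0\ge\frac2\eta,\qquad1+2\varrho^{-1/4}\le\frac1{1-\eta}.\tag{5.6}$$
Under the prior $\Pi$ let $\omega=(\zeta,\iota)$ have independent components. Here $\zeta\sim\mathcal N(0,(I_k-\alpha\alpha^T)/n)$, the $\iota_i$ are i.i.d. Bernoulli$(q)$ for $i\in I$, and $\iota_i=0$ otherwise. Under $P_\omega$ let the $Y_i$ be independent $\mathcal N(z_i^T\zeta,\varrho^{-2\iota_i})$.

Let $\mathsf p^0$ be the mixture over $\iota$ with $\zeta=0$. Then
$$\log\frac{\mathsf p_\omega}{\mathsf p^0}\le\log\frac1{\Pi(\iota)}+\log\frac{\mathsf p_{(\zeta,\iota)}}{\mathsf p_{(0,\iota)}} .$$
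The first term is at most $\mathsf h(q)m_n+O_P(\sqrt{m_n})$. Given $\omega$, the second is normal with variance at most $\varrho^2c_2n\|\zeta\|_2^2$ and mean equal to half its variance. So the bound in Lemma 5.3 tends to zero for
$$a=2\mathsf h(q)m_n+\varrho^2c_2k,\qquad N=\lceil e^{3a}\rceil .$$

*Step 2: separation.* Draw $\omega_r=(\zeta_r,\iota_r)$, $r\le N$, from $\Pi$. Let $h=\kappa k^{-1/s}$ for a small constant $\kappa$. Since $\liminf kn^{-s/2}>0$, we have $h\sqrt n\le c\kappa(e+kn^{-s/2})^{-1/2}$.

Let $J_0$ consist of $\lfloor k/2\rfloor$ indices with the smallest $|\alpha_j|$. For $J\subset J_0$ the corresponding principal minor of $I_k-\alpha\alpha^T$ is at least $1/2$. Bounding the normal density by its maximum gives, for $r\ne r'$,
$$P(|\zeta_{r,j}-\zeta_{r',j}|<h\text{ for all }j\in J)\le(h\sqrt n)^{|J|}.$$
If the two points are not $h$-separated and $k$ is large, this event occurs for some $J\subset J_0$ with $|J|=\lceil k/5\rceil$. The probability that $\zeta_1,\dots,\zeta_N$ are not $h$-separated is therefore at most
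$$N^2\,2^k(c\kappa)^{k/5}e^{-(m_n-1)/10}.$$
By (5.6), $N^2\le4\exp(m_n/10+6\varrho^2c_2k)$. So this probability tends to zero if $\kappa$ is small enough.

*Step 3: the oracle variance.* Let $D_\iota=C_n+(\varrho^2-1)n^{-1}\sum_i\iota_iz_iz_i^T$ and $\mu=1+q(\varrho^2-1)\lambda$. Then $\mathrm ED_\iota u=\mu C_nu$ and
$$\mathrm E\|D_\iota u-\mu C_nu\|_2^2\le\varrho^4\ell_n\to0 .$$
Since $\|D_\iota^{-1}\|\le1/c_1$, we obtain $\alpha^TD_\iota^{-1}\alpha=V_n^0(1/\mu+o_P(1))$. Hence
$$\alpha^TD_\iota^{-1}\alpha\le\eta V_n^0,\qquad\|\zeta\|_2^2\le2k/n\tag{5.7}$$
with probability tending to one.

By Markov's inequality we can fix a realization of the sample such that the $\zeta_r$ are $h$-separated, the distance in Lemma 5.3 is $o(1)$, and only a fraction $o(1)$ of the points violates (5.7). We delete those points. The distance remains $o(1)$.

*Step 4: the variance function.* As $kh^s=\kappa^s$ is constant, Lemma 5.2 provides weights $w_i\in[1,\varrho^2]$ satisfying (iii) with $w_i=\varrho^{2\iota_{r,i}}$ on the $\ell_1$-ball of radius $c_3kh\ge c_3\kappa$ around $\zeta_r$. Let
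$$\Theta_n=\{\zeta_r+tu/\sqrt n:\ r\text{ not deleted},\ |t|\le\min(k,n/k)^{1/4}\}.$$
This set has diameter $O(\sqrt{k/n})$. Since $\|tu/\sqrt n\|_1\le|t|\sqrt{k/(c_1n)}\to0$, the variances on $\Theta_n$ depend only on $r$ for large $n$. Now (4.2) follows from $\sigma_i\le1$ and (5.7). Moreover $\sqrt{n/V_n^0}\,\alpha^T\theta=t$ on $\Theta_n$.

*Step 5: the minimax bound.* For each $t$, the average over $r$ of the laws of $Y$ is within $o(1)$ in total variation of the law of $ty+\xi+Z\zeta$. Here $y=Zu/\sqrt n$ satisfies $\|y\|_2=1$ and $\|y\|_\infty\to0$, and $\xi\sim\mathsf p^0$ is independent of $\zeta$. The $\xi_i$ are independent. They have the standard normal density $\varphi$ for $i\notin I$, and for $i\in I$ the density
$$\varphi_*(x)=(1-q)\varphi(x)+q\varphi_\varrho(x),\qquad\varphi_\varrho(x)=\varrho\varphi(\varrho x).$$
This is a scale mixture of the kind used in lower bounds for unknown variances (Liang and Yuan (2020), Compton and Schramm (2026)).

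We have $\int\varphi_\varrho'^2/\varphi=\varrho^6(2\varrho^2-1)^{-3/2}\le\varrho^3$ and $\varphi_*\ge(1-q)\varphi$. By the triangle inequality, the Fisher information $J_*=\int\varphi_*'^2/\varphi_*$ satisfies
$$\sqrt{J_*}\le1+2q\varrho^{3/2}\le1/(1-\eta).$$
The second and third derivatives of $\log\varphi_*$ are bounded. Taylor's formula and Lindeberg's theorem therefore show that the experiments of observing $(ty+\xi,\zeta)$ are locally asymptotically normal along subsequences, with information $0<J\le(1-\eta)^{-2}$.

The local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) gives, for all estimators $\hat t$,
$$\sup_{\mathcal T\text{ finite}}\liminf_n\max_{t\in\mathcal T}\mathrm E_t\mathcal L(|\hat t-t|)\ge\mathrm E\mathcal L(|\mathcal N(0,1/J)|).$$
A supremum over $r$ dominates the average, so (4.3) follows for bounded $\mathcal L$. The general case follows by monotone convergence. $\square$

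### 5.4. Proof of Theorem 4.2 and Corollary 4.1

Following Bickel (1982), we estimate the weights from a small part of the sample. Let $W=W(\theta_0)$ and $a=n^{-1/2}ZD(\theta_0)^{-1}\alpha_n$. It suffices to find a set $I_0$ independent of the errors, and weights $\hat w_i\in[\overline\sigma^{-2},\underline\sigma^{-2}]$ computed from the observations in $I_0$, such that for all $\theta_0$ and $\alpha_n$
$$\|C_{I_0}\|=o_P(1),\qquad\sum_ia_i^2(\hat w_i-w_i(\theta_0))^2=o_P(1).\tag{5.8}$$

Indeed, let $\hat\theta$ be the weighted least squares estimator with $\hat W=\operatorname{diag}(\hat w_i1\{i\notin I_0\})$. Then $\sqrt n\alpha_n^T(\hat\theta-\hat\theta(\theta_0))=\langle y,\Sigma_0\varepsilon\rangle$, where
$$y=\big(I_n-\hat WZ(Z^T\hat WZ)^{-1}Z^T\big)(\hat W-W)a .$$
By (5.8), $\|y\|_2=o_P(1)$. For $i\in I_0$ we have $y_i=-w_i(\theta_0)a_i$, and the other $y_i$ do not depend on the errors outside $I_0$. Chebyshev's inequality, applied conditionally to the two parts of the sum, gives $\langle y,\Sigma_0\varepsilon\rangle=o_P(1)$.

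We also need the following bound. If $f$ satisfies (iii) and $\delta$ has independent centered coordinates, then inserting one coordinate at a time gives
$$|\mathrm Ef(\theta+\delta)-f(\theta)|\le B\sum_j\mathrm E|\delta_j|^s.\tag{5.9}$$

*Parts* (b) *and* (c). Corollary 1.5 of Marcus et al. (2015) states that vectors with $\sum u_iu_i^T=I_k$ and $\|u_i\|_2^2\le\epsilon$ can be partitioned into $r$ classes, each with $\|\sum u_iu_i^T\|\le(r^{-1/2}+\epsilon^{1/2})^2$. Apply this to $u_i=(nC_n)^{-1/2}z_i$, where $r\to\infty$ slowly and $r^3\ell_n\to0$, and let $I_0$ be one class. The bounds for $I_0$ and for the other $r-1$ classes give
$$C_n/(2r)\preceq C_{I_0}\preceq2C_n/r$$
for large $n$.

Let $\bar\theta$ be the least squares estimator on $I_0$ and $\hat w_i=w_i(\bar\theta)$. The coordinates of $\bar\theta$ are unbiased with variances $O(r/n)$. In case (b), $\max_i|\hat w_i-w_i(\theta_0)|=O_P(k\sqrt{r/n})$. In case (c) the coordinates are independent. Then $\hat w_i$ has bias $O(k(r/n)^{s/2})$ by (5.9) and variance $O(kr/n)$ by the Efron–Stein inequality, uniformly in $i$. In both cases (5.8) holds if $r$ grows slowly enough.

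*Part* (a). Products of vectors are understood componentwise. For $y\in\mathbb R^n$ put $[y]=\|n^{-1}\sum_iy_iz_iz_i^T\|$. This is a seminorm, $[y]\le c_2\|y\|_\infty$, and $|y|\le y'$ implies $[y]\le[y']$. Let $M=\Lambda_n^{-1/10}\to\infty$.

For a unit vector $u$, the $m_n$ largest of the numbers $(z_i^Tu)^2/n$ have sum at most $\Lambda_n$. The others are at most $\Lambda_n/m_n$, so their squares have sum at most $c_2\Lambda_n/m_n$. Let $\xi$ have independent centered coordinates bounded by $A$. Hoeffding's inequality and a $1/4$-net of the sphere give, for large $n$,
$$P\big([\xi]>4A\Lambda_n^{1/3}\big)\le2\cdot9^k\exp\big(-m_n\Lambda_n^{-1/3}/(2c_2)\big).$$
Consequently
$$\max[\xi]=o_P(1)\ \text{ over any }\exp(O(m_n\log M))\text{ such vectors with }A=O(M^2).\tag{5.10}$$

Put each index into $I_0$ independently with probability $1/M$, and let $\omega_i=M1\{i\in I_0\}$. By (5.10), $\|MC_{I_0}-C_n\|=o_P(1)$. The least squares estimator $\bar\theta$ on $I_0$ therefore satisfies, with probability tending to one,
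$$\sum_{i\in I_0}(z_i^T(\bar\theta-\theta_0))^2\le Mk,\qquad\|\bar\theta-\theta_0\|_1\le Mk/\sqrt n .\tag{5.11}$$
We work on this event.

Let $h=(Mk)^{-1/s}$. Let $\mathcal G$ be the set of points of $h\mathbb Z^k$ within $\ell_1$-distance $k(h+M/\sqrt n)$ of $\bar\theta$. It is contained in the nonrandom set $\mathcal G_0$ of grid points within $\ell_1$-distance $k(h+2M/\sqrt n)$ of $\theta_0$. A comparison of volumes gives
$$|\mathcal G_0|\le\{4e(1+M/(h\sqrt n))\}^k=\exp(O(m_n\log M)).$$
Write $v(\theta)=(\sigma_i^2(\theta))_{i\le n}$, and let $\mathcal V$ be the convex hull of $v(\mathcal G)$. The random rounding $U$ of $\theta_0$ to $h\mathbb Z^k$ takes values in $\mathcal G$. Hence $v^*=\mathrm Ev(U)\in\mathcal V$, and (5.9) gives $\|v^*-v(\theta_0)\|_\infty\le c/M$.

Put $R_i=\min\{(Y_i-z_i^T\bar\theta)^2,M\}$, and let $\hat v$ minimize over $\mathcal V$ the criterion
$$\Psi(v)=\max_{g\in\mathcal G}\,[\,\omega\,(R-v)\,v(g)\,].$$
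This uses only the observations in $I_0$. Define $R^0$ like $R$, with $\theta_0$ in place of $\bar\theta$. By (5.11) at most $M^3k$ indices in $I_0$ have $|z_i^T(\bar\theta-\theta_0)|>1/M$. For the others $|R_i-R_i^0|\le2M^{-1/2}$. Thus
$$[\omega|R-R^0|]\le M^2\lceil M^3\rceil\Lambda_n+2M^{-1/2}[\omega]=o_P(1).$$
The vectors $\omega(R^0-v^*)v(g)$, $g\in\mathcal G_0$, have independent coordinates of size $O(M^2)$ whose means tend to zero uniformly. So (5.10) yields $\Psi(\hat v)\le\Psi(v^*)=o_P(1)$.

It follows that $\max_{g\in\mathcal G}[\omega(\hat v-v^*)v(g)]=o_P(1)$. Taking convex combinations gives $[\omega(\hat v-v^*)^2]=o_P(1)$. By (5.10) also
$$\max_{g,g'\in\mathcal G_0}[(\omega-1)v(g)v(g')]=o_P(1),$$
and convex combinations give $[(\omega-1)(\hat v-v^*)^2]=o_P(1)$. Hence $[(\hat v-v(\theta_0))^2]=o_P(1)$, and $\hat w_i=1/\hat v_i$ satisfies (5.8). $\square$

*Proof of Corollary 4.1.* Parts (a) and (b) follow by applying Theorems 4.1 and 4.2 along subsequences.

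In a one-way layout the smallest group has at most $n/k$ elements, so $\Lambda_n\ge\min(1,k^2/n)$. This is bounded away from zero along any subsequence with $k\ge cn^{s/2}$. Theorem 4.1 and Theorem 4.2(c) now give (c).

In (d) we have $P(\sqrt{n\|C_I\|}>\sqrt{|I|}+\sqrt k+t)\le e^{-t^2/2}$. A union bound and the Borel–Cantelli lemma show that $m_n/n\to0$ implies $\Lambda_n\to0$ almost surely. This covers $s=2$, and also $k\log n/n\to0$. Conversely, averaging over $I$ gives $\Lambda_n\ge c_1\min(1,m_n/n)$. If $s<2$ and $k\ge cn/\log n$ along a subsequence, then $m_n/n$ is bounded away from zero along it, and Theorem 4.1 applies. $\square$

### 5.5. Proof of Theorem 4.3

Fix an integer $L\ge2$. Let $K$ be the largest power of four with $LK\le k-2$, so that $K/n\to0$ and $K/n=K^{-o(1)}$. Let $H$ be the Sylvester–Hadamard matrix of order $K$, and put
$$\vartheta=\sqrt{LK/n},\qquad\tau=(K/n)^2.$$
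A *block* has a parameter $\gamma\in\mathbb R^K$ and contains $L$ observations of each coordinate of $\mu=H\gamma/\vartheta$. Its contribution to $C_n$ is $I_K$, and its rows have squared norm $n/L$. We first show that a block can hide the value of a smooth function of $\gamma$.

*Step 1: two mixing distributions with the same mixture.* For a single observation, normal location-scale mixtures are well known not to be identifiable (see, e.g., Ritov (2024)). We need this for $L$ observations with a common mean $\mu$ and variances $v_1,\dots,v_L$. Their characteristic function is
$$E_\xi(\mu,v)=\exp\Big(\mathrm i\mu\sum_l\xi_l-\frac12\sum_lv_l\xi_l^2\Big).$$
The product $\prod(x\pm\xi_1\pm\dots\pm\xi_L)$ over all $2^L$ choices of signs is even in every variable. So it equals a polynomial $Q(x^2,\xi_1^2,\dots,\xi_L^2)$. It vanishes at $x=\sum_l\xi_l$, and therefore
$$Q(-\partial_\mu^2,-2\partial_{v_1},\dots,-2\partial_{v_L})E_\xi=0 .$$
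Let $\chi$ be a smooth probability density with compact support in $(0,1)^{L+1}$, and put
$$\nu=Q(-\partial_\mu^2,2\partial_{v_1},\dots,2\partial_{v_L})\chi .$$
Integration by parts gives $\int E_\xi\nu=0$ for all $\xi$, and in particular $\int\nu=0$. Since $Q(x^2,0,\dots,0)=x^{2^L}$, the $\mu$-marginal of $\nu$ is the derivative of order $2^L$ of the $\mu$-marginal of $\chi$. Let $\nu_0$ and $\nu_1$ be the normalized positive and negative parts of $\nu$.

For $\iota\in\{0,1\}$ let $\nu_{\iota,n}$ be the law of $(U+\sqrt\tau\mu,\,1+\tau v_1,\dots,1+\tau v_L)$, where $(\mu,v)\sim\nu_\iota$ and $U$ is independent and uniform on $[0,1]$. Since $\int E_{\sqrt\tau\xi}\,\nu=0$, the mixing distributions $\nu_{0,n}$ and $\nu_{1,n}$ give the same law to the $L$ observations.

Let $\psi_\iota$ be the characteristic function of the first marginal of $\nu_{\iota,n}$ at the point $\vartheta$. By the form of the marginal of $\nu$, for some $c_L>0$,
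$$|\psi_1-\psi_0|\sim c_L(\vartheta\sqrt\tau)^{2^L}=K^{-o(1)}.\tag{5.12}$$

*Step 2: a smooth separating function.* Let $\epsilon\in\{-1,1\}^K$ be a tensor power of $(1,1,1,-1)$. All entries of $H^T\epsilon$ have modulus $\sqrt K$. We define two priors under which the pairs $(\mu_j,v_j)\in\mathbb R\times\mathbb R^L$, $j\le K$, are independent:

- Under $\Pi_0$ they all have law $\nu_{0,n}$.
- Under $\Pi_1$ they have law $\nu_{1,n}$ if $\epsilon_j=1$, and law $\nu_{0,n}$ otherwise.

Both priors give the same law $P^*$ to the data of the block. Put
$$F_l(\gamma)=\frac1K\sum_j\epsilon_jH_{jl}\exp(\mathrm i(H\gamma)_j),\qquad S(\gamma)=\sum_l|F_l(\gamma)|^4 .$$
Orthogonality gives $\sum_l|F_l|^2=1$, so $S>0$. The columns of $H$ form a group under componentwise multiplication. Hence each partial derivative permutes the $F_l$ and multiplies them by $\mathrm i$. Hölder's inequality yields
$$|\partial_jS|\le4S,\qquad|\partial_j\partial_{j'}S|\le16S.$$
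With $\phi$ from the proof of Lemma 5.2, the function
$$f=\phi\big(\log(\sqrt K\,S)\big)$$
therefore has first and second partial derivatives bounded by an absolute constant.

Under either prior $\mathrm E|F_l-\mathrm EF_l|^4=O(K^{-2})$, uniformly in $l$. Under $\Pi_0$ we have $|\mathrm EF_l|\le K^{-1/2}$, and hence $\mathrm ES=O(1/K)$. Under $\Pi_1$ the coefficient belonging to the constant column equals
$$(1/2+o(1))(\psi_1-\psi_0)+O_P(K^{-1/2}),$$
so $\sqrt KS\to\infty$ in probability by (5.12). Thus
$$\Pi_\iota(f(\gamma)=\iota)\to1,\qquad\iota=0,1.\tag{5.13}$$

*Step 3: making the variances a function of $\gamma$.* For large $n$ all means lie in $[0,2]$ and all variances in $[1,3/2]$. If $\mathsf p^0$ is the standard normal density on $\mathbb R^{KL}$, the density $\mathsf p_\omega$ of the block therefore satisfies $\int\mathsf p_\omega^2/\mathsf p^0\le e^{9KL}$. Draw $N=\lceil e^{30KL}\rceil$ points from each prior. By Markov's inequality and Lemma 5.3 with $a=10KL$, both empirical mixtures are within $o_P(1)$ of $P^*$ in total variation.

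The vector $\sqrt{n/L}\,\gamma$ is an orthogonal image of $\mu$. It has a density bounded by 1 and norm at most $2\sqrt K$. So the probability that $K/2$ given coordinates of it lie within $\kappa$ of prescribed values is at most $(c\kappa)^{K/2}$. Put $h=\kappa\sqrt{L/n}$. The $2N$ sampled values of $\gamma$ fail to be $h$-separated with probability at most $4N^22^K(c\kappa)^{K/2}$. This tends to zero for a small $\kappa=\kappa(L)$.

Fix a realization for which separation holds, both mixtures are within $o(1)$ of $P^*$, and only a fraction $o(1)$ of the points violates the event in (5.13). Delete those points. Let $\Gamma_0$ and $\Gamma_1$ be the remaining sets of values of $\gamma$.

For large $n$ we have $\tau\le Kh^2$. Lemma 5.2, in dimension $K$ with $s=2$ and $A_0=1$, extends the sampled variances to functions of $\gamma$ with values in $[1,1+\tau]$. Their first and second partial derivatives are bounded by an absolute constant. We have obtained a block of the form (4.1) in which $f=\iota$ on $\Gamma_\iota$, while the uniform mixture over $\Gamma_\iota$ is within $o(1)$ of $P^*$ for both values of $\iota$.

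*Step 4: the full model.* Let $\theta$ consist of a coordinate $\theta_1$, the parameters $\gamma_1,\dots,\gamma_L$ of $L$ such blocks, and the remaining coordinates. The latter form a one-way layout with unit variances and group sizes at least $L$, which takes up all otherwise unused observations. The coordinate $\theta_1$ is observed $L$ times:
$$Y_i=\sqrt{n/L}\,\theta_1+\{1+(\varrho^2-1)f(\gamma_i)\}^{-1/2}\varepsilon_i,\qquad i\le L,$$
where $\varrho$ and $q$ satisfy (5.6) with $\lambda_0=1$. Then $C_n=I_k$ and $\ell_n=1/L$.

The bounds on the variance functions and their derivatives do not depend on $L$. By a diagonal argument we may thus let $L=L_n\to\infty$ so slowly that the construction remains valid, $Lk/n\to0$, and the total variation errors in Step 3 are $o(1/L)$.

Let $\alpha_n=\mathbf e_1$. Let $\Theta_n$ consist of the parameters such that $|\theta_1|\le n^{-1/4}$, $\gamma_i\in\Gamma_{\iota_i}$ for some $\iota\in\{0,1\}^L$ with $\sum\iota_i\ge qL/2$, and all other coordinates vanish. Its diameter tends to zero. On $\Theta_n$ we have $\sigma_i\le1$ for $i\le L$, $V_n^0=1$, and
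$$V_n(\theta)\le\{1+q(\varrho^2-1)/2\}^{-1}\le\eta.$$
This proves (4.2).

Finally let $\theta_1=t/\sqrt n$, let the $\iota_i$ be i.i.d. Bernoulli$(q)$, and let the $\gamma_i$ be conditionally independent and uniform on $\Gamma_{\iota_i}$. This prior gives mass tending to one to $\Theta_n$. Up to $o(1)$ in total variation, the data then consist of $L$ independent observations with density $\varphi_*(\cdot-t/\sqrt L)$, together with independent variables whose law does not depend on $t$. Step 5 of Section 5.3 gives (4.3). $\square$
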